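# Halpern's Method for the Split Equality Variational Inequality Problem with Two Anchoring Schedules and Application

Claude

*Autonomous unpublished manuscript*

**Abstract** We study Halpern's method for the split equality variational inequality problem when the two variables have their own weights $\alpha_n,\beta_n$, with $\alpha_n+\beta_n$ vanishing and not summable. Two conditions together give strong convergence to a weighted projection: asymptotic proportionality, and an overlap condition expressed by an electrical conductance. They are also necessary for convergence on every problem if $\alpha_n+\beta_n\asymp n^{-p}$, $0<p\le1$, and the anchors may be convergent sequences. For the split equality fixed point problem with demiclosed quasi-nonexpansive mappings, they are necessary without this restriction and with fixed anchors. If the two variables use the weight $(n+2)^{-p}$ in alternating turns of pairwise equal length, the longest turns that always guarantee convergence have order $n^{p/2}$.

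**MSC:** 47H10; 47J25; 90C33

**Keywords:** split equality variational inequality problem; split equality fixed point problem; Halpern iteration; asynchronous anchoring

## 1. Introduction

The following notation is used below.

i) $H_1,H_2,H_3$ are real Hilbert spaces, and $C_i\subseteq H_i$ is nonempty, closed and convex for $i=1,2$.

ii) $A:H_1\to H_3$ and $B:H_2\to H_3$ are bounded linear operators, and $G(x,y)=Ax-By$.

iii) $F$ is *$\mu$-ism* (inverse strongly monotone) if $\langle Fx-Fy,x-y\rangle\ge\mu\|Fx-Fy\|^2$ for all $x,y$.

iv) $J$ denotes a finite interval of nonnegative integers, $|J|$ its cardinality, and $a(J)=\sum_{n\in J}a_n$ for a real sequence $\{a_n\}$.

The split equality problem extends the split feasibility problem of Censor and Elfving [1] to two unknowns coupled by $Ax=By$. Its fixed point version (SEFP) asks for
$$x=U_1x,\qquad y=U_2y,\qquad Ax=By;$$
see Moudafi and Al-Shemas [2] and Zhao [3]. As in [3], we take $U_i:H_i\to H_i$ quasi-nonexpansive with $I-U_i$ demiclosed at $0$.

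Chaichuay and Kangtunyakarn [4] introduced the *split equality variational inequality problem* (SEVIP):
$$x\in VI(C_1,F_1),\qquad y\in VI(C_2,F_2),\qquad Ax=By.$$
Here $F_i$ is $\mu_i$-ism, and $VI(C,F)=\{x\in C:\langle Fx,x'-x\rangle\ge0\ \forall x'\in C\}$. We take $F_i$ to be $\mu_i$-ism on all of $H_i$, since the method evaluates it outside $C_i$. In both problems the solution set is denoted by $\Omega$ and assumed nonempty.

Put $R_i=P_{C_i}(I-\lambda_iF_i)$ with $0<\lambda_i<2\mu_i$ for the SEVIP. Put $R_i=(1-\lambda_i)I+\lambda_iU_i$ with $0<\lambda_i<1$ for the SEFP. Consider
$$
\begin{cases}
\tilde x_n=R_1\big(x_n-\gamma_nA^*(Ax_n-By_n)\big),\\
x_{n+1}=\alpha_nu_n+(1-\alpha_n)\tilde x_n,\\
\tilde y_n=R_2\big(y_n+\gamma_nB^*(Ax_n-By_n)\big),\\
y_{n+1}=\beta_nv_n+(1-\beta_n)\tilde y_n,\qquad n\ge0,
\end{cases}\tag{1.1}
$$
where $0<\inf\gamma_n\le\sup\gamma_n<2/\|G\|^2$, $u_n\to u$ and $v_n\to v$. The anchors are *fixed* if $u_n\equiv u$ and $v_n\equiv v$. Convergent anchors amount to errors $o(\alpha_n)$ and $o(\beta_n)$, a familiar tolerance for such methods [5]. We always assume
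$$\alpha_n,\beta_n\ge0,\qquad \theta_n:=\alpha_n+\beta_n<1,\qquad\theta_n\to0,\qquad\sum\theta_n=\infty.$$

The method of [4] has fixed anchors and $\alpha_n=\beta_n$. It is Halpern's iteration [6] in $H_1\times H_2$, for which the basic result is the following.

**Theorem 1.1** (See [7, 8])**.** *Let $T$ be an averaged self-mapping of a Hilbert space with a fixed point. If $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then $z_{n+1}=\alpha_nw+(1-\alpha_n)Tz_n$ converges strongly to the fixed point nearest to $w$.*

Maingé [9] treated quasi-nonexpansive mappings, and viscosity versions for split equality appear in [10]. Weights in a constant ratio give a hybrid steepest descent method [11, 12]. Widely separated weights belong to hierarchical minimization [13, 14, 15].

The two variables in (1.1) communicate only through $Ax_n-By_n$, yet the method of [4] makes them share one weight sequence. We ask **how closely the two anchoring schedules must agree**, and we have not found this question in the literature.

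Two conditions arise. The first compares the amounts of anchoring.

**(P)** There is $\tau\in(0,1)$ such that
$$\sup\{|\alpha(J)-\tau\theta(J)|:\ J\subset[n,\infty),\ \theta(J)\le1\}\to0\quad\text{as }n\to\infty.$$

The second compares their timing. For $\phi:J\to[0,1]$ put
$$\mathcal E_J(\phi)=\sum_{n,n+1\in J}(\phi_{n+1}-\phi_n)^2+\sum_{n\in J}\big(\alpha_n\phi_n^2+\beta_n(1-\phi_n)^2\big),\qquad \operatorname{cond}(J)=\min_\phi\mathcal E_J(\phi).$$
Join consecutive integers of $J$ by unit resistors, and join each $n$ to two terminals by conductances $\alpha_n$ and $\beta_n$. Then $\operatorname{cond}(J)$ is the effective conductance between the terminals [16].

**(O)** There are $L,c>0$ such that $\operatorname{cond}(J)\ge c$ whenever $\theta(J)\ge L$.

If (O) fails, the error can pass cheaply between the variables and stay in whichever is not being anchored. A related escape of waves from intermittent damping is known in control theory [17].

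We prove that (O) and (P) imply strong convergence. For the SEFP they are necessary for arbitrary schedules and fixed anchors. For the SEVIP they are necessary when $\{\theta_n\}$ is regular and convergent anchors are allowed, however irregularly $\theta_n$ is divided between the variables. For the SEVIP with fixed anchors we prove that (P) is necessary and find the sharp length of alternating turns, but we do not obtain a criterion for every schedule.

## 2. Preliminaries

Write $z_n=(x_n,y_n)$, $\tilde z_n=(\tilde x_n,\tilde y_n)$, $w_n=(u_n,v_n)$ and $w=(u,v)$. Put
$$W_n(x,y)=(\alpha_nx,\beta_ny),\qquad \|z\|_n^2=\langle W_nz,z\rangle,$$
$$s_n=z_n-\gamma_nG^*Gz_n,\qquad r_n=\|Gz_n\|+\|s_n-\tilde z_n\|.$$

**Lemma 2.1.** *In both problems $\Omega$ is closed and convex, and there are $\kappa,M>0$ such that*
$$\|\tilde z_n-q\|^2\le\|z_n-q\|^2-\kappa r_n^2\quad(q\in\Omega),\qquad\|z_n-\tilde z_n\|\le Mr_n.\tag{2.1}$$
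*If $r_{n_k}\to0$ and $\tilde z_{n_k}\rightharpoonup z$, then $z\in\Omega$.*

*Proof.* There is $\nu>0$ with $\|R_ix-q_i\|^2\le\|x-q_i\|^2-\nu\|x-R_ix\|^2$ for all fixed points $q_i$ of $R_i$. Moreover, these fixed point sets are closed and convex, and $I-R_i$ is demiclosed at $0$. For the SEVIP this holds because $R_i$ is averaged, and for the SEFP it follows from the assumptions on $U_i$; see [18, Chapter 4]. Combine these facts with
$$\|s_n-q\|^2\le\|z_n-q\|^2-\gamma_n(2-\gamma_n\|G\|^2)\|Gz_n\|^2.\qquad∎$$

**Lemma 2.2.** *If $J_1,\dots,J_k$ are disjoint subintervals of $J$, then*
$$\operatorname{cond}(J)\ge\sum_i\operatorname{cond}(J_i)\ge\frac19\sum_i\min\{\alpha(J_i),\beta(J_i),1/|J_i|\}.$$

*Proof.* The first inequality discards nonnegative terms. On $J_i$, either $\phi\ge1/3$ throughout, or $\phi\le2/3$ throughout, or $\phi$ changes by at least $1/3$. In the last case apply the Cauchy–Schwarz inequality. ∎

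For $K\ge4$, call $J$ a *$K$-window* if $K-1\le\theta(J)\le K$ and $\theta_n\le K^{-2}$ on $J$. Since $\operatorname{cond}$ is monotone under inclusion, trimming intervals gives the following.

$$\text{If (O) fails, then for every }K\text{ there are arbitrarily late }K\text{-windows with arbitrarily small conductance.}\tag{2.2}$$

Our counterexamples use the two-subspace model of Halmos [19]. A *cell* on a $K$-window $J=[m,N)$ consists of:

- a Hilbert space $X$ and positive self-adjoint operators $A,B$ on $X$ with $A^2+B^2=I$ and $A^2\ge I/K$;
- linear $K$-ism operators $D_n$ and vectors $u_n,v_n$ of norm at most $1$, for $n\in J$;
- unit vectors $\zeta_m,\dots,\zeta_N$ satisfying

$$\sum_{n\in J}d_n\le\frac1K,\qquad d_n:=\|(I-D_n^*)\zeta_{n+1}-\zeta_n\|.\tag{2.3}$$

Its *gain* and *loss* are
$$\Gamma=\sum_{n\in J}\langle\alpha_nBu_n+\beta_nAv_n,\zeta_{n+1}\rangle,\qquad\mathcal L=\sum_{n\in J}\|(\alpha_nB^2+\beta_nA^2)\zeta_{n+1}\|.$$
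Since $\|A^{-1}\|^2\le K$, the operator $A^{-1}D_nA^{-1}$ is $1$-ism. To *run* the cell is to apply (1.1) for $n\in J$, with $H_i=X$, $\gamma_n=1/2$, $R_1=I$ and $R_2=I-A^{-1}D_nA^{-1}$.

**Lemma 2.3.** *If a cell is run from any point $z_m$ and $\Lambda=\max_{m\le n\le N}\|z_n\|$, then $\Gamma\le(8+\mathcal L)(\Lambda+1)$.*

*Proof.* Put $V\xi=(B\xi,A\xi)$. Since $A$ and $B$ commute,
$$V^*V=I,\qquad GG^*=I,\qquad GV=0,\qquad VV^*+G^*G=I.$$
Let $\xi_n=V^*z_n$ and $Q_n=\operatorname{diag}(0,A^{-1}D_nA^{-1})$. Then $V^*Q_nV=D_n$, $s_n=V\xi_n+\frac12G^*Gz_n$ and $\tilde z_n=s_n-Q_ns_n$. Hence
$$\xi_{n+1}=(I-D_n)\xi_n-(\alpha_nB^2+\beta_nA^2)\xi_n+\alpha_nBu_n+\beta_nAv_n+e_n,\tag{2.4}$$
where
$$e_n=-\tfrac12V^*Q_nG^*Gz_n+V^*W_n(V\xi_n-\tilde z_n),\qquad\|V\xi_n-\tilde z_n\|\le r_n.$$

A linear operator $D$ is $1$-ism if and only if $\|I-2D\|\le1$, so this property passes to adjoints. Therefore
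$$\|Q_n^*V\zeta_{n+1}\|^2\le\langle D_n\zeta_{n+1},\zeta_{n+1}\rangle\le1-\|(I-D_n^*)\zeta_{n+1}\|^2\le2d_n,$$
and $|\langle e_n,\zeta_{n+1}\rangle|\le r_n(\sqrt{2d_n}+\theta_n)$.

Also $\|\tilde z_n\|^2\le\|z_n\|^2-\frac34\|Gz_n\|^2-\|Q_ns_n\|^2$, so convexity gives $\|z_{n+1}\|^2\le\|z_n\|^2-r_n^2/4+\theta_n$. Thus $\sum_Jr_n^2\le4(\Lambda^2+K)$. From (2.3) and $\sum_J\theta_n^2\le1/K$ we obtain
$$\sum_J|\langle e_n,\zeta_{n+1}\rangle|\le5(\Lambda+1).$$
Pairing (2.4) with $\zeta_{n+1}$ and summing gives $\Gamma\le2\Lambda+\Lambda/K+\mathcal L\Lambda+5(\Lambda+1)$. ∎

**Direct sums.** Suppose that cells on successive disjoint windows $J_j$ satisfy
$$\Gamma_j\ge4^j(8+\mathcal L_j),\qquad j\ge1.\tag{2.5}$$
Take the Hilbert direct sum of their spaces and of their operators $A,B$. Suppose that during $J_j$ the $j$th component runs the $j$th cell, with its anchors multiplied by $2^{-j}$. By linearity and Lemma 2.3, this component reaches norm at least $2^j-2^{-j}$. Hence $\{z_n\}$ is unbounded. Here $\|A\|,\|B\|\le1$, so the step $\gamma_n=1/2$ is also admissible in [4].

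We shall repeatedly use the Cauchy–Schwarz estimate
$$\sum_{n\in J}\big(\alpha_n\phi_n+\beta_n(1-\phi_n)\big)\le\sqrt{K\mathcal E_J(\phi)}\tag{2.6}$$
on a $K$-window.

**Lemma 2.4.** *Let $J$ be a $K$-window, and let $\mathcal E_J(\phi)$ be sufficiently small in terms of $K$. Then there is a cell on $J$ with fixed anchors, $\mathcal L\le2$ and $\Gamma\ge\sqrt K/2$. If $\phi$ is constant, then $D_n=0$.*

*Proof.* Put $\varepsilon=\mathcal E_J(\phi)$ and take $X=\mathbb R^2$, $u=(1,0)$, $v=(0,1)$,
$$B^2=\operatorname{diag}(1/K,\,1-1/K),\qquad\zeta_{n+1}=\big(\cos\tfrac{\pi\phi_n}2,\ \sin\tfrac{\pi\phi_n}2\big),\qquad\zeta_m=\zeta_{m+1}.$$
Let $\delta_n$ be the signed angle from $\zeta_n$ to $\zeta_{n+1}$, so that $\sum\delta_n^2\le3\varepsilon$. With $O$ the rotation by $\pi/2$, put $D_n=2K\delta_n^2I-\delta_nO$.

This operator is $K$-ism when $2K|\delta_n|\le1$. Since $\zeta_n=e^{-\delta_nO}\zeta_{n+1}$, we have $d_n\le3K\delta_n^2$. Thus (2.3) holds for small $\varepsilon$. Finally, (2.6) gives
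$$\mathcal L\le1+2\sqrt{K\varepsilon},\qquad\Gamma\ge K^{-1/2}\big(K-1-\sqrt{K\varepsilon}\big).\qquad∎$$

To obtain an operator independent of $n$, we use a travelling wave. Fix a smooth $\Psi\ge0$ supported in $[-1,1]$ with $\|\Psi\|_2=1$, and put $c_\Psi=4\|\Psi''\|_2+1$.

**Lemma 2.5.** *Let $J$ be a $K$-window and $\ell^2\ge c_\Psi K^2|J|$. Let $X$ be $L^2$ of the line, or of a circle of length greater than $2\ell$. Put*
$$\zeta_{n+1}(t)=\ell^{-1/2}\Psi\big((t-n)/\ell\big),$$
*periodized in the second case. Then (2.3) holds with $D_n\equiv D$, for an invertible $K$-ism operator $D$.*

*Proof.* Let $Zf=f(\cdot-2K)$ and $D=\frac1{2K}\big(I-(1-1/|J|)Z\big)$. The operator in parentheses is invertible and $\frac12$-ism, so $D$ is $K$-ism. For $f=\zeta_{n+1}$ we have $\zeta_n=f(\cdot+1)$. The first-order terms cancel in Taylor's formula, which gives
$$d_n\le\frac1{2K|J|}+\Big\|f+\frac{f(\cdot+2K)-f}{2K}-f(\cdot+1)\Big\|\le\frac1{2K|J|}+\frac{2K\|\Psi''\|_2}{\ell^2}\le\frac1{K|J|}.\qquad∎$$

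## 3. Main Results

**Theorem 3.1.** *Let $\{z_n\}$ be generated by (1.1) for a SEVIP or a SEFP.*

*(i) If (O) holds, then $\{z_n\}$ is bounded. If also $\Omega$ is a singleton, then $\{z_n\}$ converges strongly to the solution.*

*(ii) If (O) and (P) hold, then $\{z_n\}$ converges strongly to*
$$\hat z=(\hat x,\hat y)=\operatorname*{argmin}_{(x,y)\in\Omega}\big\{\tau\|x-u\|^2+(1-\tau)\|y-v\|^2\big\}.$$

*(iii) For a SEVIP with $C_1,C_2$ compact, (P) alone implies the conclusion of (ii).*

*Proof.* Partition the indices into intervals $J_j=[n_j,n_{j+1})$ with $L\le\theta(J_j)\le L+1$. In case (iii), take $L=1$. Fix $q=(q_1,q_2)\in\Omega$ and put $E_n=\|z_n-q\|^2$. Then
$$E_{n+1}\le\|\tilde z_n-q\|^2-\|\tilde z_n-q\|_n^2+\varepsilon_n\tag{3.1}$$
holds with either of the choices
$$\varepsilon_n=\|w_n-q\|_n^2,\tag{3.2}$$
$$\varepsilon_n=2\langle W_n(w_n-q),\tilde z_n-q\rangle+\theta_n^2\|w_n-\tilde z_n\|^2.\tag{3.3}$$
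The first follows from convexity in each variable, and the second from expanding the square. Put
$$\eta_j=\max_{J\subseteq J_j}\varepsilon(J)^+,\qquad\rho_j=\min_{n\in J_j}\|\tilde z_n-q\|,\qquad\mathcal D_j=\sum_{n\in J_j}\big(\kappa r_n^2+\|\tilde z_n-q\|_n^2\big).$$
From (2.1) and (3.1),
$$E_{n_{j+1}}+\mathcal D_j\le E_{n_j}+\eta_j,\qquad E_{n_{j+1}}\le\rho_j^2+\eta_j,\qquad\max_{n\in J_j}E_n\le E_{n_j}+\eta_j.\tag{3.4}$$

*Step 1: a contraction estimate.* Assume (O). If $\rho_j>0$, define
$$\phi_n=\min\{1,\|\tilde x_n-q_1\|/\rho_j\},\qquad n\in J_j.$$
Then $\rho_j\phi_n\le\|\tilde x_n-q_1\|$ and $\rho_j(1-\phi_n)\le\|\tilde y_n-q_2\|$. Moreover,
$$\rho_j|\phi_{n+1}-\phi_n|\le\|\tilde z_{n+1}-\tilde z_n\|\le Mr_{n+1}+\|\tilde z_n-q\|_n+\theta_n\|w_n-q\|.$$
Since $\mathcal E_{J_j}(\phi)\ge c$, there is $c'>0$, independent of $j$, such that
$$c'\rho_j^2\le\mathcal D_j+\eta_j',\qquad\eta_j'=\sum_{n\in J_j}\theta_n^2\|w_n-q\|^2\to0.\tag{3.5}$$
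This is also true if $\rho_j=0$. Combining (3.4) and (3.5) gives
$$E_{n_{j+1}}\le\frac{E_{n_j}+\eta_j'}{1+c'}+\eta_j.\tag{3.6}$$
With the choice (3.2), $\{\eta_j\}$ is bounded. Hence $\{z_n\}$ and $\{\tilde z_n\}$ are bounded. In case (iii) they are bounded directly from (1.1). In all cases, (3.4) now gives $\sup_j\sum_{J_j}r_n^2<\infty$.

*Step 2: affine functions.* If $g$ is continuous and affine, and $g\le0$ on $\Omega$, then
$$\sum_{n\in J_j}\theta_n\,g(\tilde z_n)^+\to0.\tag{3.7}$$
Indeed, given $\epsilon>0$, Lemma 2.1 and weak compactness provide $\delta>0$ such that $r_n\le\delta$ implies $g(\tilde z_n)\le\epsilon$. The number of other indices in $J_j$ is bounded independently of $j$, and their weights tend to zero.

Suppose that $\Omega=\{q\}$. Apply (3.7) to $\pm\langle u-q_1,x-q_1\rangle$ and $\pm\langle v-q_2,y-q_2\rangle$. This gives $\eta_j\to0$ for the choice (3.3). By (3.6) and (3.4), $E_n\to0$, which proves (i).

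*Step 3: averaging the weights.* Assume (P) and put $b_n=\alpha_n-\tau\theta_n$. Then $|b_n|\le\theta_n$ and $\max_{J\subseteq J_j}|b(J)|\to0$. We claim that, for every $a\in H_1\times H_2$,
$$\max_{J\subseteq J_j}\Big|\sum_{n\in J}b_n\langle a,\tilde z_n-\hat z\rangle\Big|\to0.\tag{3.8}$$

For each $q\in\Omega$, the bounded sequence $\|\tilde z_n-q\|^2$ increases by at most $O(\theta_n)$ per step. Its total variation on $J_j$ is therefore bounded independently of $j$. The same is true of
$$2\langle q-\hat z,\tilde z_n-\hat z\rangle=\|\tilde z_n-\hat z\|^2-\|\tilde z_n-q\|^2+\|q-\hat z\|^2.$$
Summation by parts proves (3.8) for $a=q-\hat z$. By linearity and approximation, it holds on the closed linear span $Y$ of $\Omega-\hat z$. For $a\perp Y$, it follows from (3.7) applied to $\pm\langle a,\cdot-\hat z\rangle$. The claim is proved.

*Step 4: convergence.* Take $q=\hat z$ and $\overline W=\operatorname{diag}(\tau I,(1-\tau)I)$. Then
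$$W_n=\theta_n\overline W+b_n\operatorname{diag}(I,-I),\qquad\langle\overline W(w-\hat z),z-\hat z\rangle\le0\quad(z\in\Omega).$$
By (3.7), (3.8) and $w_n\to w$, the choice (3.3) gives $\eta_j\to0$. Now (3.6) and (3.4) prove (ii).

For (iii) it remains to replace (3.5). By compactness, the proof of (3.7) applies to every continuous $g$ on $C_1\times C_2$ that is nonpositive on $\Omega$. The functions $\|\cdot-q\|^2$, $q\in\Omega$, separate the points of $\Omega$. Each polynomial in them has uniformly bounded variation along $\{\tilde z_n\}_{n\in J_j}$.

Let $f$ be continuous on $C_1\times C_2$. By the Stone–Weierstrass theorem, choose such a polynomial $P$ with $|f-P|\le\epsilon$ on $\Omega$. Use summation by parts for $P$, and (3.7) for $|f-P|-\epsilon$. Since $\epsilon$ is arbitrary, $\sum_{J_j}b_nf(\tilde z_n)\to0$. Taking $f=\|x-\hat x\|^2-\|y-\hat y\|^2$ yields
$$\mathcal D_j\ge\min\{\tau,1-\tau\}\rho_j^2-o(1).$$
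The proof concludes as before. ∎

Below, "every problem" includes every choice of spaces, operators, admissible steps, anchors and starting point.

**Theorem 3.2.** *Suppose that (1.1) converges strongly for every problem with fixed anchors and $R_1=I$, $R_2=I$. Then (P) holds.*

*Proof.* Take $H_i=\mathbb R$, $A=B=1$, $\gamma_n=1/2$, $(u,v)=(1,0)$ and $z_0=0$. Then $t_n=\tilde x_n=\tilde y_n$ lies in $[0,1]$ and satisfies
$$2(t_{n+1}-t_n)=\alpha_n-\theta_nt_n.\tag{3.9}$$
Let $t_n\to\tau$. Summing (3.9) gives the limit in (P), with $\tau\in[0,1]$.

If $\tau=1$, then $\mathcal E_J(0)=\beta(J)$ tends to zero along late $K$-windows, for each $K$. If $\tau=0$, the same holds for $\mathcal E_J(1)=\alpha(J)$. In either case Lemma 2.4 supplies cells satisfying (2.5), with fixed anchors and $D_n=0$. Their direct sum has $R_i=I$ and unbounded iterates, a contradiction. ∎

Call $\{\theta_n\}$ *regular* if, for every $K$,
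$$M_K:=\sup\Big\{|J|\max_{n\in J}\theta_n:\ \theta(J)\le K\Big\}<\infty.$$
This holds if $\theta_n\asymp(n+1)^{-p}$ with $0<p\le1$. Indeed, $\theta_n$ then varies on such an interval by a factor bounded in terms of $K$.

**Theorem 3.3.** *Let $\{\theta_n\}$ be regular, and allow convergent anchors. The following are equivalent:*

*(a) condition (O) holds;*

*(b) the iterates are bounded for every SEVIP;*

*(c) the iterates converge strongly for every SEVIP with a unique solution.*

*Moreover, the iterates converge strongly for every SEVIP if and only if (O) and (P) hold.*

*Proof.* By Theorems 3.1 and 3.2, it suffices to assume that (O) fails and to construct a uniquely solvable SEVIP with unbounded iterates.

Fix $K$. By (2.2), choose a late $K$-window $J$ and $\phi$ with $\varepsilon=\mathcal E_J(\phi)$ arbitrarily small. Extend $\phi$ to $\mathbb R$ by linear interpolation and by constants at the ends. Then $\int|\phi'|^2\le\varepsilon$.

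Apply Lemma 2.5 on the line with $\ell^2=c_\Psi K^2|J|$. Let $B^2$ be multiplication by $1/K+(1-2/K)\phi$, and take $u_n=v_n=\zeta_{n+1}$. Since $A,B\ge K^{-1/2}I$, the gain is at least $\sqrt K/2$.

Put $\omega_n=\int_{n-\ell}^{n+\ell}|\phi'|$. The Cauchy–Schwarz inequality gives $\sum_J\omega_n^2\le6\ell^2\varepsilon$. Also
$$\|B^2\zeta_{n+1}\|\le1/K+\phi_n+\omega_n,\qquad\|A^2\zeta_{n+1}\|\le1/K+(1-\phi_n)+\omega_n.$$
Using (2.6) and $\sum_J\theta_n^2\le K\max_J\theta_n$, we obtain
$$\mathcal L\le1+\sqrt{K\varepsilon}+\sqrt{6c_\Psi K^3M_K\varepsilon}\le2$$
for small $\varepsilon$.

Choose such cells successively so that (2.5) holds. On their direct sum take
$$C_i=H_i,\qquad F_1=0,\qquad F_2=\bigoplus_jA_j^{-1}D_jA_j^{-1},\qquad\lambda_i=1,$$
where $A_j,D_j$ belong to the $j$th cell. The operator $F_2$ is linear and $1$-ism. Both $F_2$ and $A$ are injective, so $\Omega=\{0\}$. Let the $j$th component of each anchor be $2^{-j}\zeta_{n+1}$ during $J_j$, and zero otherwise. The anchors tend to zero and the iterates are unbounded. ∎

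**Remark 3.4.** *i*) If $\alpha_n=\beta_n$, then (P) holds with $\tau=1/2$, and (O) follows from Lemma 2.2 with singletons. The limit is $P_\Omega(u,v)$. This corrects the limit stated in [4, Theorem 3.1], which projects $u$ and $v$ separately. In example (3.9) with equal weights, the limit is $(1/2,1/2)$ rather than $(1,0)$.

*ii*) It is not enough that each schedule satisfies Halpern's conditions. For $\alpha_n=1/(n+3)$ and $\beta_n=\alpha_n/\log(n+3)$, the proof of Theorem 3.2 gives unbounded iterates for a linear equation $Ax=By$.

## 4. Application

### 4.1. Split Equality Fixed Point Problem

For quasi-nonexpansive mappings, neither regularity nor moving anchors are needed.

**Theorem 4.1.** *Consider (1.1) with fixed anchors. The following are equivalent:*

*(a) condition (O) holds;*

*(b) the iterates are bounded for every SEFP;*

*(c) the iterates converge strongly for every SEFP with a unique solution.*

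*Moreover, the iterates converge strongly for every SEFP if and only if (O) and (P) hold. These statements remain true if only continuous $U_1,U_2$ are admitted.*

*Proof.* Again it suffices to construct a uniquely solvable problem with unbounded iterates when (O) fails. By (2.2) and Lemma 2.4, there are cells with fixed anchors satisfying (2.5). Their operators $D_n$ depend on $n$, so we store the time in an extra coordinate.

Let $X=\bigoplus X_j$, $H_1=H_3=X$ and $H_2=\mathbb R\times X$. Extend $B$ by zero on $\mathbb R$. Define
$$t_0=1,\qquad t_{n+1}=(1-\beta_n)t_n/2,$$
so that $t_n$ decreases strictly to $0$.

For $n\in J_j$, let $\Phi(t_n)$ equal $I-A_j^{-1}D_nA_j^{-1}$ on $X_j$ and zero on the other summands. For all remaining $n$, let $\Phi(t_n)=0$. Interpolate linearly, and put $\Phi(t)=0$ for $t\le0$ and $\Phi(t)=\Phi(1)$ for $t\ge1$. Then $\|2\Phi(t)-I\|\le1$. As $t\downarrow0$, the operator $\Phi(t)$ acts only on summands whose indices tend to infinity.

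Take $\lambda_i=1/2$, $U_1=I$ and
$$U_2(t,y)=\big(0,(2\Phi(t)-I)y\big).$$
The mapping $U_2$ is continuous and quasi-nonexpansive, and $0$ is its only fixed point. Suppose that $(t^k,y^k)\rightharpoonup(t,y)$ and $(I-U_2)(t^k,y^k)\to0$. Then $t^k\to0$ and $y^k-\Phi(t^k)y^k\to0$, while $\Phi(t^k)y^k\rightharpoonup0$. Hence $(t,y)=0$, which proves demiclosedness. Since $A$ is injective, $\Omega=\{0\}$.

Give the anchors the scaled components of the cells and time coordinate $0$. Start with time coordinate $1$. Since $R_2(t,y)=(t/2,\Phi(t)y)$, that coordinate equals $t_n$ at step $n$. Thus the $j$th cell runs during $J_j$, and the iterates are unbounded. ∎

**Remark 4.2.** Let $q\ge1$. Suppose that anchoring occurs only at the times $\lfloor k^q\rfloor$, $k\ge2$, with weight $1/k$, in $x$ for even $k$ and in $y$ for odd $k$. Then (P) holds with $\tau=1/2$.

If $q\le2$, Lemma 2.2 applied to intervals joining consecutive anchoring times gives (O). If $q>2$, interpolate $\phi$ linearly between $0$ at the even times and $1$ at the odd times. Its total energy is $O(\sum k^{1-q})<\infty$, so (O) fails. Hence this method converges for every SEFP exactly when $q\le2$.

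### 4.2. Anchoring in Alternating Turns

Let $\theta_n=(n+2)^{-p}$ with $0<p\le1$. Partition the indices into consecutive *turns* $T_0,T_1,\dots$ with $|T_{2k}|=|T_{2k+1}|$. Put $(\alpha_n,\beta_n)=(\theta_n,0)$ on even turns and $(\alpha_n,\beta_n)=(0,\theta_n)$ on odd turns.

Let $\{h_n\}$ be a nondecreasing sequence with $h_n\ge1$. Call the schedule *$h$-admissible* if each turn beginning at $n$ has length at most $h_n$.

**Theorem 4.3.** *Consider (1.1) with fixed anchors.*

*(i) If $h_n=O(n^{p/2})$, then for every $h$-admissible schedule and every SEVIP the iterates converge strongly to $P_\Omega(u,v)$.*

*(ii) Otherwise, there are an $h$-admissible schedule satisfying (P) with $\tau=1/2$ and a uniquely solvable SEVIP, with linear $F_i$ and $C_i=H_i$, for which the iterates are unbounded.*

*Proof.* (i) Put $P_k=T_{2k}\cup T_{2k+1}$. Then $\theta(P_k)\to0$, and the ratio of the largest to the smallest weight on $P_k$ tends to $1$. This gives (P) with $\tau=1/2$. Also $|P_k|\theta(P_k)$ is bounded, so
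$$\min\{\alpha(P_k),\beta(P_k),1/|P_k|\}\ge c\,\theta(P_k)$$
for some $c>0$. Lemma 2.2 gives (O), and Theorem 3.1 applies.

(ii) Fix a large $K$ and put $Q=c_\Psi K^4M_K$. Since $h_n^2\theta_n$ is unbounded and $\{h_n\}$ is nondecreasing, there are arbitrarily large even $m$ with
$$h:=\big\lceil(Q/\theta_m)^{1/2}\big\rceil\le h_m.$$
Starting at $m$, use pairs of turns of length $h$. For large $m$, each pair has total weight at most $1/K$, and its weights differ by a factor at most $1+1/K$. We may therefore stop after a whole number of pairs and obtain a $K$-window $J$.

Put $\ell=h/K$. Since $|J|\le M_K/\theta_m$, we have $\ell^2\ge c_\Psi K^2|J|$. Apply Lemma 2.5 on $\mathbb R/2h\mathbb Z$. Let $\Pi$ be multiplication by the indicator of the arc $[m,m+h]$, and let $e$ be that indicator normalized in $L^2$. Take
$$B^2=(1-1/K)(I-\Pi)+K^{-1/2}\langle\cdot,e\rangle e,\qquad u=e,\qquad v=0.$$
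Then $A^2=I-B^2\ge I/K$ and $Bu=K^{-1/4}e$.

Call $n\in J$ *exceptional* if its distance from an endpoint of the arc, modulo $2h$, is at most $\ell$. Each turn contains at most $4\ell$ exceptional indices, so their total weight is at most $8$. At any other index of an even turn, $\zeta_{n+1}$ is supported in the arc, and
$$\langle e,\zeta_{n+1}\rangle=K^{-1/2}\|\Psi\|_1,\qquad\|B^2\zeta_{n+1}\|=\|\Psi\|_1/K.$$
At any other index of an odd turn, it is supported outside the arc, and $\|A^2\zeta_{n+1}\|=1/K$.

Now $\|\Psi\|_1\le\sqrt2$, $\alpha(J)\ge(K-1)/2$ and $\langle e,\zeta_{n+1}\rangle\ge0$ for all $n$. Hence
$$\mathcal L\le10,\qquad\Gamma\ge\|\Psi\|_1K^{-3/4}\Big(\frac{K-1}2-8\Big).$$
The last bound tends to infinity with $K$.

Choose successive windows with $K\to\infty$ so that (2.5) holds. Fill the gaps, which have even length, with turns of length $1$. The schedule is $h$-admissible and satisfies (P), by the argument in (i). Form the direct sum as in Theorem 3.3, now with the fixed anchors $u=(2^{-j}e_j)_j$ and $v=0$. Its only solution is $0$, and its iterates are unbounded. ∎

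## 5. Conclusion

The two variables in Halpern's method need not share a weight sequence. Condition (P) determines the selected solution, while condition (O) prevents the error from escaping the anchors. Together they characterize convergence for the quasi-nonexpansive SEFP, and for the SEVIP with regular total weights and convergent anchors. With the classical weight of order $1/n$, alternating turns of length $O(\sqrt n)$ are always safe, and no larger order is. A criterion covering every schedule for the SEVIP with fixed anchors remains open.
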